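\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\Sym}{\operatorname{Sym}^2}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title[$k$ premises and $k+1$ variables]{Regular Gaussian Conditional
Independence Relations with $k$ Elementary Premises Follow from Relations on
$k+1$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that, for regular Gaussian random variables, every valid implication
from $k$ elementary conditional independence statements to a disjunction of
such statements follows from a valid implication on at most $k+1$ variables,
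applied under a common conditioning set. The bound is exact for every
$k\geq2$. It comes from an interpolation theorem: partial correlation matrices
whose index sets satisfy a Hall-type condition can be prescribed arbitrarily,
and under the strict form of the condition no further independences are
forced. We deduce that every regular Gaussian independence structure is a
minor of an excluded minor. For implications with one conclusion, we prove the
bound $k+1$ for binary and for finite discrete variables as well.
\end{abstract}

\maketitle

\section{Introduction}

How much of the theory of conditional independence (CI) can be seen on a
bounded number of random variables? Studen\'y \cite{St92} proved that discrete
CI has no finite complete characterization, and \v{S}ime\v{c}ek \cite{Si} and
Sullivant \cite{Su} proved the same for Gaussians. The obstructions are
implications with more and more premises. In the other direction, Studen\'y
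\cite{St94} showed that the semigraphoid axioms yield all discrete
implications with two premises. Boege \cite{B1} showed that the gaussoid
axioms, which are relations on three variables, yield all regular Gaussian
implications with two elementary premises.

These results leave open whether a growing list of premises is the only
obstruction, and how many variables $k$ premises can tie together. We answer
both questions. Throughout, Gaussian vectors are regular, that is, they have
positive definite covariance.

A statement $A\ind B\mid C$ involves disjoint subsets of $[n]$ with $A,B$
nonempty. Its \emph{weight} is $|A|+|B|-1$, and it is \emph{elementary} if its
weight is $1$. Every statement is equivalent to a conjunction of elementary
ones. A \emph{rule} says that some statements, the premises, imply at least
one of some elementary statements, the conclusions. A \emph{face} is a pair
$(I|L)$ of disjoint subsets of $[n]$, and its dimension is $|I|$. The
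statement $A\ind B\mid C$ \emph{lies in} $(I|L)$ if $A\cup B\subseteq I$ and
$L\subseteq C\subseteq I\cup L$. A rule whose statements all lie in $(I|L)$ is
a rule on the $|I|$ variables $X_I$, applied conditionally on $X_L$. Our main
result is:

\begin{thm}\label{thm:main}
Suppose that a rule is valid for Gaussians and that its premises have total
weight $k$. Then there is a face of dimension at most $k+1$ such that the rule
remains valid when all premises and conclusions not lying in this face are
deleted. For every $k\geq 2$, some valid rule with $k$ elementary premises is
not a consequence of the valid rules on at most $k$ variables.
\end{thm}

Thus the Gaussian relations with at most $k$ elementary premises have a finite
complete characterization, whatever the number of variables and the sizes of
the conditioning sets. The case $k=2$ is the completeness theorem of
\cite{B1}. The case $k=3$ shows that the four-variable rules of
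Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{LM} are complete for three elementary
premises on any ground set. Sullivant's cycles, with $k$ premises on $k$
variables, are within one variable of the maximum. The proof also shows that
validity can be decided in time $f(k)$ plus a polynomial in the input size,
whereas the unrestricted problem is polynomial-time equivalent to the
existential theory of the reals \cite{B2}.

Theorem \ref{thm:main} follows from a result about partial correlations. Let
$F_c=(I_c|L_c)$, $c\in[m]$, be faces of dimension at least $2$. For nonempty
$U\subseteq[m]$ put
$$J(U)=\bigcup_{c\in U}(I_c\cup L_c)\setminus\bigcap_{c\in U}L_c,
\qquad w(U)=\sum_{c\in U}(|I_c|-1).$$
The family is \emph{sparse} if $|J(U)|\geq w(U)+1$ for all nonempty $U$. It is
\emph{strictly sparse} if the inequality is strict whenever $|U|\geq2$.

\begin{thm}\label{thm:interp}
Let $F_1,\ldots,F_m$ be sparse, and let $R_c$ be any positive definite
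correlation matrix indexed by $I_c$. Then there is a Gaussian vector $X$ such
that $X_{I_c}$ has correlation matrix $R_c$ given $X_{L_c}$, for every $c$. If
the family is strictly sparse, then $X$ can be chosen so that every elementary
statement it satisfies lies in some $F_c$.
\end{thm}

For example, a list of partial correlations takes all values in $(-1,1)^m$ if
any $r$ of them involve at least $r+1$ variables outside their common
conditioning set. The three correlations of three variables show that $r+1$
cannot be replaced by $r$. Sparsity is not necessary, as the vines of Bedford
and Cooke \cite{BC} show. Boege and Kahle \cite{BK} built abstract gaussoids by
placing structures on distant faces of a cube, and noted that their method
does not apply to realizable ones. Theorem \ref{thm:interp} provides such a
construction for actual distributions.

A set of elementary statements is \emph{Gaussian} if it is the set of all
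those satisfied by some Gaussian vector. Its \emph{minor} on $(I|L)$ consists
of its statements lying in that face, with $L$ deleted \cite{Ma}. Minors of
Gaussian sets are Gaussian. An \emph{excluded minor} is a non-Gaussian set all
of whose proper minors are Gaussian.

\begin{cor}\label{cor:minors}
For $n\geq3$, the least number of statements in an excluded minor on $n$
variables is $n-1$. Every Gaussian set on $n\geq1$ variables is a minor of an
excluded minor on $n+3$ variables.
\end{cor}

The second assertion is an analogue of a theorem of Mayhew, Newman and Whittle
\cite{MNW} on real-representable matroids. Sullivant \cite{Su} also raised the
case of binary variables. In Section \ref{sec:discrete} we prove the bound
$k+1$ there, for rules with elementary premises and a single conclusion.

The proof of Theorem \ref{thm:interp} has three steps. First we use shifting,
a tool from extremal set theory \cite{Fr}, to turn a sparse family into a
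forest of faces glued along edges. Next we solve the problem on a forest, and
pull the solution back by realizing each shift as a limit of linear changes of
variables. Finally, a second-order computation on the manifold of solutions
shows that, in the strict case, the solution can be perturbed to remove all
unwanted independences.

\section{The Proof}

As in \cite{BK}, we view $F=(I|L)$ as the face of the cube $\{0,1\}^n$ on
which the coordinates in $L$ equal $1$, those outside $I\cup L$ equal $0$, and
those in $I$ are free. We call the elements of $I$ the \emph{directions} of
$F$, and write $F(u)=1,0,\frac12$ in the three cases. The \emph{span} of a
subfamily $U$ is the smallest face containing its faces. Its set of directions
is $J(U)$, the set of coordinates that are not constant on $U$. If
$U\cap V\neq\emptyset$, then
\begin{equation}\label{eq:submod}
J(U\cup V)=J(U)\cup J(V),\qquad J(U\cap V)\subseteq J(U)\cap J(V).
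\end{equation}

\subsection{Shifting a sparse family}

Suppose that no face of the family has both $a$ and $b$ as directions. The
\emph{shift} along $(a,b)$ replaces the coordinates $(x_a,x_b)$ of each vertex
by $(\max(x_a,x_b),\min(x_a,x_b))$. It maps each face of the family
bijectively onto a face, renaming at most one direction. We say that $a$ and
$b$ \emph{cross} if $(x_a,x_b)$ takes all four values on the union of the
faces.

A \emph{tree} is a single face, or the union of two disjoint subfamilies that
are trees and whose spans intersect in exactly one edge. The trees occurring
in this recursion are its \emph{subtrees}. A tree $T$ has $|J(T)|=w(T)+1$. A
\emph{forest} is a union of trees whose sets $J(T)$ are pairwise disjoint.

\begin{lemma}\label{lem:key}
Let a sparse family satisfy $|J(U)|\geq w(U)+2$ for every proper subfamily $U$
with $|U|\geq 2$. If it is not a forest, then some shift along a crossing pair
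leaves it sparse.
\end{lemma}

\begin{proof}
A shift along a crossing pair preserves $|J(U)|$ for single faces and for the
whole family. For any other $U$ it lowers $|J(U)|$ by at most $2$, and by $2$
only if the pair takes exactly the values $01$ and $10$ on $U$. Call a pair
\emph{blocked} if it consists of two directions of one face, or if it takes
exactly the values $01,10$ on some $U$ with $|J(U)|=w(U)+2$. Suppose for a
contradiction that every crossing pair is blocked.

Fix a direction $i$ of some face and write $J'(U)=J(U)\setminus\{i\}$. If no
face of a nonempty $U$ has direction $i$, then $|J'(U)|\geq w(U)+1$ by
hypothesis. Call such a $U$ \emph{critical} if equality holds. By
\eqref{eq:submod}, if two critical sets $U,V$ intersect, then $U\cup V$ and
$U\cap V$ are critical and $J'(U\cap V)=J'(U)\cap J'(V)$.

A critical set is \emph{mixed} if $x_i$ takes both values on it, splitting it
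as $U_0\cup U_1$. A \emph{separator} of a mixed set is an element of $J'(U)$
that is constant on $U_0$ and on $U_1$. It is then a separator of each mixed
subset. Let $\ck$ consist of those minimal mixed critical sets that have a
separator. If $\{i,v\}$ is blocked, then $v$ is a direction of a face with
direction $i$, or a separator of a member of $\ck$.

Let $D_1,\ldots,D_r$ be the unions of the connected components of the
intersection graph of $\ck$. They are disjoint, critical and mixed. In each
component choose one member $K$. We have
$$|J(K_0)|+|J(K_1)|\geq w(K)+2,\qquad |J(K_0)\cup J(K_1)|\leq w(K),$$
so we can \emph{mark} two elements of $J(K_0)\cap J(K_1)$ for this component.
Both cross $i$.

A marked element $u$ is not a separator of any member of its own component.
This is clear for $K$. For another member $K^l$, take a shortest path
$K=K^1,\ldots,K^l$. The critical set $K^1\cup\dots\cup K^{l-1}$ meets $K^l$ in
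$K^{l-1}\cap K^l$. If $u$ were a separator of $K^l$, it would therefore belong
to $J'(K^{l-1}\cap K^l)$. This intersection would then be mixed, contrary to
minimality. So each marked element is a direction of a face with direction
$i$, or it belongs to some $J'(D_j)$ for which it is not marked.

Call the sets $D_j$ and the individual faces with direction $i$ the
\emph{pieces}, and let $U$ be their union. By the previous paragraph, the sets
$J'(P)$ of the pieces $P$ cover at most $w(U)-r$ coordinates. Any other
$v\in J'(U)$ would be constant on each piece and take both values. Since $i$
varies on each piece, $\{i,v\}$ would be crossing and not blocked. Hence
$|J(U)|\leq w(U)+1-r$. It follows that $r=0$, and that $U$ is a single face or
the whole family. In the second case the sets $I_c\setminus\{i\}$ partition
$J'(U)$.

This holds for every direction $i$. Since the family is not a forest, the
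second case occurs for some $i$, and $m\geq3$. Every nonconstant coordinate is
now a direction and has $\ck=\emptyset$. So coordinates from different sets
$I_c\setminus\{i\}$ are never blocked, and hence never cross.

For distinct $c,d,e$, say that $c$ \emph{divides} $d,e$ if $F_d$ and $F_e$
differ on $I_c\setminus\{i\}$. If $c$ divides $d,e$ and $d$ divides $c,e$, the
two witnessing coordinates cross. So in each triple at most one element
divides the other two. Choose $d,e$ with the fewest dividers. They have a
divider $c$, because $|J(\{d,e\})|\geq w(\{d,e\})+2$. Let $h$ divide $d,c$, so
that $h\neq e$. If $h$ did not divide $d,e$, it would divide $e,c$. Then $c$
would divide neither $d,h$ nor $e,h$, which is impossible as $c$ divides
$d,e$. Thus $d,c$ have fewer dividers than $d,e$, a contradiction.
\end{proof}

\begin{prop}\label{prop:forest}
Every sparse family can be turned into a forest by shifts.
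\end{prop}

\begin{proof}
We use induction on $m$. A shift along a crossing pair strictly increases
$\sum_u(\sum_cF_c(u))^2$. So by repeating Lemma \ref{lem:key} we reach either
a forest, or a sparse family having a proper subfamily $U$ with $|U|\geq2$ and
$|J(U)|=w(U)+1$.

In the latter case replace $U$ by its span $G$. The resulting family is
sparse, so by induction it can be shifted to a forest. These shifts carry
along the faces of $U$ inside $G$, at most renaming directions. Next, by
induction inside the cube $G$, turn $U$ into a forest by shifts along pairs of
directions of $G$. Since $\dim G=w(U)+1$, it becomes a single tree with span
$G$.

It remains to check that each of these last shifts preserves the first forest.
A subtree containing $G$ keeps its span. The span of any other subtree shares
at most one direction with $G$, so the shift is allowed on it and maps it
bijectively onto a face. The common edge of two sibling spans is mapped to a
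common edge. They still meet in only an edge, since their dimensions and that
of their joint span are unchanged. Finally, the direction sets of the whole
trees are unchanged. Substituting the tree $U$ for $G$ gives a forest.
\end{proof}

\subsection{Residuals and rigidity}

Give $\rr^n$ the inner product $\langle x,y\rangle=x^T\Sigma y$, where
$\Sigma$ is the covariance matrix. Let $P_L$ be the orthogonal projection onto
the coordinate subspace $\rr^L$. For a face $F=(I|L)$, the \emph{residuals}
$r_i=e_i-P_Le_i$, $i\in I$, form a basis of
$$W_F=\{x : x_u=0\text{ for }u\notin I\cup L,\
(\Sigma x)_u=0\text{ for }u\in L\}.$$
Their Gram matrix $\Sigma_F$ is the covariance of $X_I$ given $X_L$. Let
$\rho_F(\Sigma)$ be the corresponding correlation matrix. We write $xy$ for
the symmetric matrix $(xy^T+yx^T)/2$, and pair symmetric matrices by the
trace.

When $\Sigma$ moves in a direction $E$, each $r_i$ moves by an element of
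$\rr^L$. So the derivative of $\langle r_i,r_j\rangle$ is $r_i^TEr_j$. Hence
the differentials of the $\binom{|I|}2$ correlations in $\rho_F$ form a basis
of
$$N_F=\Big\{\sum_{i,j\in I}A_{ij}r_ir_j : A=A^T,\
A\Sigma_F\text{ has zero diagonal}\Big\}\subseteq\Sym W_F.$$
Correlations do not change when a variable is rescaled, so
\begin{equation}\label{eq:diag}
(\Omega\Sigma)_{uu}=0\qquad\text{for all }\Omega\in N_F,\ u\in[n].
\end{equation}
In particular $\operatorname{tr}(\Omega\Sigma)=0$, and $N_F$ contains no
matrix of rank one. For a family, we write $W_c,N_c$ for the spaces of $F_c$,
and $W_U,N_U$ for their sums over $c\in U$.

\begin{lemma}\label{lem:indep}
Let subspaces $W_c$ satisfy $\dim W_U\geq1+\sum_{c\in U}(\dim W_c-1)$ for all
nonempty $U$. If matrices $\Omega_c\in\Sym W_c$ sum to zero and none has rank
one, then all are zero.
\end{lemma}

\begin{proof}
Suppose $U=\{c:\Omega_c\neq0\}$ is nonempty. Write
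$\Omega_c=B_c\Delta_cB_c^T$ with $\Delta_c$ invertible of size
$d_c=\operatorname{rank}\Omega_c\geq2$, and put $B=(B_c)_{c\in U}$. Replacing
each $W_c$ by the column space of $B_c$ in the hypothesis gives
$\operatorname{rank}B\geq1+\sum(d_c-1)>\frac12\sum d_c$. But
$B\operatorname{diag}(\Delta_c)B^T=0$ forces
$\operatorname{rank}B\leq\frac12\sum d_c$.
\end{proof}

The next definition records what we will need for the perturbation in Section
\ref{sec:generic}.

\begin{defn}
A nonempty subfamily $U$ is \emph{tight} if $\dim W_U=w(U)+1$. A \emph{flex}
of $U$ is a tuple of vectors $(g_c)_{c\in U}$, with differences in $W_U$, such
that
\begin{equation}\label{eq:flex}
\sum_{c\in U}(\alpha_cg_c^2+2g_cx_c)\in N_U
\end{equation}
whenever $\alpha_c\in\rr$ and $x_c\in W_c$ satisfy $\sum\alpha_c=0$ and
$\sum(\alpha_cg_c+x_c)=0$. The subfamily is \emph{rigid} if all its flexes are
constant. We call $\Sigma$ \emph{good} if $\dim W_U\geq w(U)+1$ for all
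nonempty $U$ and every tight subfamily is rigid.
\end{defn}

Translating all $g_c$ by one vector does not change the sum in
\eqref{eq:flex}, and a scalar multiple of a flex is a flex. At a good point
the sum of the $N_c$ is direct by Lemma \ref{lem:indep}. So
$\rho=(\rho_{F_1},\ldots,\rho_{F_m})$ is a submersion there.

\begin{lemma}\label{lem:open}
Goodness, as a property of the subspaces $W_c$ and $N_c$, is preserved by
linear changes of coordinates and by sufficiently small perturbations.
\end{lemma}

\begin{proof}
The first assertion is clear, and the dimension inequalities are open
conditions. Suppose that $U$ is tight and has a nonconstant flex in each of a
sequence of systems converging to a good one. Then $U$ is tight in the limit,
and the spaces $W_U$ and $N_U$ converge. Normalize the flexes to have sum zero
and Euclidean norm one, and pass to a convergent subsequence. The maps
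$(\alpha,x)\mapsto(\sum\alpha_c,\sum(\alpha_cg_c+x_c))$ are onto
$\rr\oplus W_U$, also in the limit, so their kernels converge. Thus the limit
is a nonconstant flex, a contradiction.
\end{proof}

\begin{lemma}\label{lem:base}
For a forest, every tuple $(R_c)$ is attained at a good $\Sigma$.
\end{lemma}

\begin{proof}
\emph{Construction.} For each tree we construct a centered Gaussian vector
indexed by the directions of its span. Let the tree be $A\cup B$, where the
two spans meet in an edge with direction $i$, and let $X^A,X^B$ be the vectors
for $A,B$. Let $A_1\subseteq J(A)$ consist of the coordinates that equal $1$
on $B$, and define $B_1\subseteq J(B)$ likewise. Rescale and couple the two
vectors so that
$$X_i^A-\mathbb E[X_i^A\mid X^A_{A_1}]
 =X_i^B-\mathbb E[X_i^B\mid X^B_{B_1}]=:\xi,$$
with $X^A$ and $X^B$ independent given $\xi$. Keep all variables with index
other than $i$, and put $X_i=X_i^A+X_i^B-\xi$. The new vector spans the same
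space as $X^A$ and $X^B$ together, so it is regular. Now $X_{B_1}$ is
independent of $X^A$ and determines $X_i-X_i^A$. Hence, given $X_{B_1}$, the
vector $X_{J(A)}$ has the covariance of $X^A$. The same holds for $B$. Taking
the different trees and all remaining variables independent gives $\Sigma$
with $\rho(\Sigma)=(R_c)$.

\emph{Dimensions.} The spaces $W_T$ of different trees have disjoint supports.
For a subtree $A\cup B$, the description of $W_F$ shows that
$W_A\cap W_B\subseteq\rr z$, where $z$ is the residual of the common edge. By
induction, $\dim W_U\geq w(U)+1$ for all $U$, and each tight $U$ lies in one
tree.

\emph{Rigidity.} We use induction on $|U|$. Let $U$ be tight with $|U|\geq2$,
let $A\cup B$ be the smallest subtree containing it, and let $i,z$ be as
above. Then
\begin{equation}\label{eq:z}
z_i=1,\qquad(\Sigma z)_i>0,\qquad z_u(\Sigma z)_u=0\quad(u\neq i).
\end{equation}
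Tightness forces $z\in W_U$. Partition $U=U_1\cup\dots\cup U_r$, with $r$
maximal, so that the images of the $W_{U_j}$ in $W_U/\rr z$ form a direct sum.
Then $r\geq2$. Counting dimensions shows that each $U_j$ is tight and that
$z\in W_{U_j}$. With $V_j=W_{U_j}\cap z^\perp$ we have
$$W_U=\rr z\oplus V_1\oplus\dots\oplus V_r,\qquad
N_{U_j}\subseteq\rr z^2\oplus zV_j\oplus\Sym V_j.$$
As $z^2\notin N_U$ by \eqref{eq:diag}, it follows that
$N_U\cap\Sym W_{U_j}=N_{U_j}$.

Let $g$ be a flex of $U$. We first show that it is constant on $U_j$. Write
$W=W_{U_j}$, and let $\phi$ be a linear functional vanishing on $W$. If
$\sum_{c\in U_j}x_c=0$ with $x_c\in W_c$, apply the matrix \eqref{eq:flex},
with $\alpha=0$, to $\phi$. This gives
$$\sum_{c\in U_j}\phi(g_c)x_c\in W\cap\sum_{h\neq j}W_{U_h}=\rr z.$$
So there is a linear map $\Phi:W\to W/\rr z$ that acts on $W_c$ as
multiplication by $\phi(g_c)$. Suppose that $\phi(g_c)$ takes $s\geq2$ values
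on $U_j$, and let $W^1,\ldots,W^s$ be the sums of the $W_c$ over the level
sets.

If $W^1\cap W^2=0$, lift $\Phi$ to an endomorphism of $W$ that acts by the
respective scalars on $W^1$ and $W^2$. On every other $W^l$ it acts by the
respective scalar on a subspace of codimension at most one. Its eigenspaces
then have total dimension at least $w(U_j)+2>\dim W$, which is absurd. So
$W^1\cap W^2\neq0$, and applying $\Phi$ shows that this intersection is
$\rr z$. Therefore $\Phi$ descends to $W/\rr z$, where the images of the $W^l$
lie in different eigenspaces. This contradicts the maximality of $r$.

Hence the differences of $g$ on $U_j$ lie in $W$, and $g$ restricts to a flex
of $U_j$. By induction it has a constant value $g^j$ there.

For $j\neq l$, the equation $z-z=0$ between $W_{U_j}$ and $W_{U_l}$ gives
$(g^j-g^l)z\in N_U$. By \eqref{eq:diag}, $g^j-g^l\perp z$. After a translation
we may assume that all $g^h$ lie in $V_1\oplus\dots\oplus V_r$, and that the
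$V_h$-component of $g^h$ is zero for every $h$. Let $\gamma$ be the
$V_l$-component of $g^j$. The $N_{U_l}$-summand of $(g^j-g^l)z$ is $\gamma z$
plus a multiple of $z^2$, and this multiple vanishes by the trace condition.
Thus $\gamma z\in N_U$.

Now use \eqref{eq:flex} with $\alpha=1$ at one element of $U_j$, with
$\alpha=-1$ at one element of $U_l$, and with $\sum_{c\in U_h}x_c$ equal to
the $V_h$-component of $g^l-g^j$. The resulting matrix has $\Sym V_l$-component
$\gamma^2$ and $zV_l$-component zero. So $\gamma^2+\kappa z^2\in N_U$ for some
$\kappa$. Applying \eqref{eq:diag} and \eqref{eq:z} to these two elements of
$N_U$ gives
$$(\Sigma\gamma)_i=-\gamma_i(\Sigma z)_i,\qquad
\gamma_u(\Sigma\gamma)_u=0\quad(u\neq i).$$
Hence $\langle\gamma,\gamma\rangle=-\gamma_i^2(\Sigma z)_i\leq0$, so
$\gamma=0$. As $j\neq l$ were arbitrary, all $g^j$ vanish.
\end{proof}

\begin{prop}\label{prop:good}
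For a sparse family, every tuple $(R_c)$ is attained at a good $\Sigma$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:forest} and Lemma \ref{lem:base}, it suffices to show
that a family has this property if its shift along $(a,b)$ does. For
$\varepsilon>0$ put $X_b=Y_a+\varepsilon Y_b$, and $X_u=Y_u$ for $u\neq b$.
Consider a face $F$.
\begin{itemize}
\item If $F(a)\geq F(b)$, the face is not moved, and $X$ and $Y$ have the same
correlations on it.
\item If $F(a)=0<F(b)$, the face uses $Y_a+\varepsilon Y_b$ where the shifted
face uses $Y_a$.
\item If $F(a)=\frac12$ and $F(b)=1$, the face conditions on
$Y_a+\varepsilon Y_b$ instead of $Y_a$. Modulo this variable,
$X_a/\varepsilon=-Y_b$.
\end{itemize}
So, in the coordinates of $Y$, the map $\rho$ and the spaces $W_c,N_c$ are
smooth functions of $\varepsilon$ and of $T=\operatorname{Cov}(Y)$, also at
$\varepsilon=0$. There they are those of the shifted family, up to renaming a
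variable and, in the third case, changing its sign. Make the same changes in
the $R_c$, and take a good solution $T_0$ for the shifted family. Since $\rho$
is a submersion at $T_0$, the implicit function theorem gives solutions
$T_\varepsilon\to T_0$. For small $\varepsilon>0$ the covariance of $X$ is
good by Lemma \ref{lem:open}.
\end{proof}

\subsection{Generic solutions}\label{sec:generic}

The solutions found so far may have many tight subfamilies. We now show that
tightness can persist along a fiber of $\rho$ only if the faces force it.

\begin{lemma}\label{lem:persist}
Let $\Sigma$ be good, and suppose that all the numbers $\dim W_V$ are constant
near $\Sigma$ on the fiber $\cx$ of $\rho$ through $\Sigma$. Then every
maximal tight subfamily $U$ satisfies $|J(U)|\leq w(U)+1$.
\end{lemma}

\begin{proof}
Write $W=W_U$ and $P_c=P_{L_c}$. Below, $c$ ranges over $U$. A \emph{relation}
is a tuple of vectors $x_c\in W_c$ with sum zero. We will use the following
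fact twice:
\begin{equation}\label{eq:conn}
\text{if $\textstyle\sum\phi_cx_c=0$ for every relation, then the scalars
$\phi_c$ are all equal.}
\end{equation}
Indeed, the relations are then closed under multiplication by polynomials in
$(\phi_c)$. So $W$ is the direct sum of the spaces of the $s$ level sets, and
$w(U)+1=\dim W\geq w(U)+s$.

\emph{Removing the other faces.} Let $\cx_U$ be the fiber of
$(\rho_{F_c})_{c\in U}$ through $\Sigma$. Near $\Sigma$ it is a manifold with
tangent spaces $N_U^\perp$. By maximality of $U$, every nonempty $V$ disjoint
from $U$ has $\dim(W_V+W)/W\geq w(V)+1$. In particular each $W_d$ with
$d\notin U$ injects into $\rr^n/W$. Lemma \ref{lem:indep} shows that the
elements of $N_{[m]}$ that vanish in $\Sym(\rr^n/W)$ are exactly those of
$N_U$. Dually,
$$N_{[m]}^\perp+\{E:EW=0\}=N_U^\perp.$$
For $\Sigma'\in\cx$ near $\Sigma$, adding a small symmetric $E$ with
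$EW_U(\Sigma')=0$ changes neither the residuals of the faces in $U$ nor their
Gram matrices. These pairs $(\Sigma',E)$ form a manifold. By the last display,
$(\Sigma',E)\mapsto\Sigma'+E$ is a submersion into $\cx_U$ at $(\Sigma,0)$. So
$U$ is tight on a whole neighborhood of $\Sigma$ in $\cx_U$.

\emph{First order.} Let $x$ be a relation and let $y\perp W$. Move along
$\cx_U$ with velocity $E$, keeping $x_c$ in $W_c$ with fixed
$I_c$-coordinates. Then $\dot x_c\in\rr^{L_c}$, and
$\langle\dot x_c,l\rangle=-x_c^TEl$ for $l\in\rr^{L_c}$. The summation map
$\bigoplus W_c\to\rr^n$ has constant rank, so $\sum\dot x_c\in W$. Pairing
with $y$ gives $\sum x_c^TEP_cy=0$. As $E\in N_U^\perp$ is arbitrary,
\begin{equation}\label{eq:first}
\sum_c(P_cy)\,x_c\in N_U.
\end{equation}
The same holds at all nearby points of $\cx_U$.

Put $g_c=P_cy$. Applying \eqref{eq:first} to functionals vanishing on $W$, and
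using \eqref{eq:conn}, shows that the differences of the $g_c$ lie in $W$.
Hence $\langle g_c,g_c\rangle=\langle g_c,y\rangle$ does not depend on $c$. We
claim that all $g_c$ are equal. This is clear if their common length is zero.
Otherwise scale $y$ so that it is one. Since $U$ is rigid, it suffices to show
that $g$ is a flex.

\emph{Second order.} Regard $\eta=\Sigma y$ as a functional. It vanishes on
$W$, and $\eta(g_c)=1$. Also
\begin{equation}\label{eq:perp}
y-g_c\perp\rr^{L_c}\oplus W_c=\rr^{I_c\cup L_c},
\end{equation}
so $(\Sigma-\eta\eta^T)g_c$ vanishes on $I_c\cup L_c$. For any functional
$\zeta$ and small $\tau$, put
$$\eta_\tau=\eta+\tau\zeta,\qquad
\Sigma_\tau=\Sigma-\eta\eta^T+\eta_\tau\eta_\tau^T.$$
If $r$ is a residual of $F_c$ for $\Sigma$, let
$r'=r-\eta_\tau(r)g_c/\eta_\tau(g_c)$. Then $\eta_\tau(r')=0$, and
$\Sigma_\tau r'$ agrees with $\Sigma r$ on $I_c\cup L_c$. So the $r'$ are the
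residuals for $\Sigma_\tau$, and they have the same Gram matrix. Thus
$\Sigma_\tau\in\cx_U$. With respect to $\Sigma_\tau$, the vector
$\Sigma_\tau^{-1}\eta_\tau$ is orthogonal to $W_U(\Sigma_\tau)$, and its
projection onto $\rr^{L_c}$ is $g_c/\eta_\tau(g_c)$.

By constancy of rank, any relation $x$ extends to a continuous family of
relations $x(\tau)$ for $\Sigma_\tau$. By \eqref{eq:first} at $\Sigma_\tau$,
there are $\Theta_c(\tau)\in N_c(\Sigma_\tau)$ such that the matrices
$$\Omega_c(\tau)=2g_c\,x_c(\tau)/\eta_\tau(g_c)-\Theta_c(\tau)$$
sum to zero. They are bounded as $\tau\to0$, because the sum of the $N_c$ is
direct. From $\Omega_c(\tau)\eta_\tau=x_c(\tau)$ and
$\eta_\tau(x_c(\tau))=0$ we get
\begin{equation}\label{eq:second}
\eta^T\Omega_c(\tau)\eta=-2\tau\,\zeta(x_c(\tau))+O(\tau^2).
\end{equation}

Let $S\subseteq\rr^U$ be the subspace of those $\alpha$ for which
\eqref{eq:flex} holds with some vectors $x_c\in W_c$. The formula for $r'$
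shows that $\Omega_c(\tau)\in\rr g_c^2+g_cW_c+N_c$, and the coefficient of
$g_c^2$ is the left side of \eqref{eq:second}. Dividing by $\tau$ and letting
$\tau\to0$ gives $(\zeta(x_c))_c\in S$ for every relation $x$ and every
$\zeta$. By \eqref{eq:conn}, these vectors span the hyperplane
$\sum\alpha_c=0$.

So for each $\alpha$ in this hyperplane, \eqref{eq:flex} holds with some
$(x_c)$. Applying that matrix to $\eta$ gives $\sum(\alpha_cg_c+x_c)=0$. Any
other solution of this equation differs from $(x_c)$ by a relation, and so
also satisfies \eqref{eq:flex}, by \eqref{eq:first}. Thus $g$ is a flex, which
proves the claim.

\emph{Conclusion.} Let $L=\bigcap L_c$ and $M=\bigcup(I_c\cup L_c)$. For each
$y\perp W$, the common value $g$ of the $P_cy$ lies in $\rr^L$, and
$y-g\perp\rr^M$ by \eqref{eq:perp}. Hence
$W^\perp\subseteq\rr^L+(\rr^M)^\perp$. Taking dimensions gives
$|J(U)|=|M|-|L|\leq\dim W=w(U)+1$.
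\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
The first assertion is Proposition \ref{prop:good}. Suppose that the family is
strictly sparse. The good points form a nonempty open subset of
$\rho^{-1}((R_c))$. Shrink it finitely many times to a nonempty open subset on
which every $\dim W_V$ is constant, and on which each elementary statement
holds either everywhere or nowhere. Take $\Sigma$ in this subset. By Lemma
\ref{lem:persist}, only single faces are tight. In particular
$W_c\cap W_d=0$ for $c\neq d$.

Suppose that $i\ind j\mid K$ holds, and let $G$ be the face $(\{i,j\}|K)$. Its
correlation vanishes on the fiber near $\Sigma$, so $N_G\subseteq N_{[m]}$. By
Lemma \ref{lem:indep}, some nonempty $U$ has $\dim(W_U+W_G)\leq w(U)+1$. Then
$U$ is tight, so $U=\{c\}$ and $W_G\subseteq W_c$. The residual
$z=e_i-P_Ke_i\in W_c$ has $z_i(\Sigma z)_i\neq0$, which forces $i\in I_c$.
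Likewise $j\in I_c$.

If $K$ and $L_c$ differed at some $u\notin I_c$, then $z\in W_G\cap W_c$ would
give $z_u=(\Sigma z)_u=0$. So $z$ would be the residual of $i$ given
$K\setminus\{u\}$, and $i\ind u\mid K\setminus\{u\}$ would hold. The previous
paragraph would then give $d$ with $z\in W_d$ and $u\in I_d$, contradicting
$W_c\cap W_d=0$. Hence $i\ind j\mid K$ lies in $F_c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with the face $(A\cup B|C)$ for each premise $A\ind B\mid C$. As long as
some subfamily has $|U|\geq2$ and $|J(U)|\leq w(U)+1$, replace it by its span.
This does not increase the total weight. We end with a strictly sparse family
of faces of dimension at most $k+1$, and each premise lies in one of them.

Suppose that the restriction of the rule to each of these faces is invalid,
and let $R_c$ be a counterexample on $F_c$. Theorem \ref{thm:interp} then
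gives a Gaussian vector that satisfies all premises and no conclusion. So the
restriction to some face is valid.

For sharpness, take the premises of Studen\'y's cyclic rule \cite{St92} on the
variables $0,1,\ldots,k$:
$$\mathcal M_k=\{0\ind1\mid2,\ \ 0\ind2\mid3,\ \ \ldots,\ \ 0\ind k\mid1\}.$$
For a correlation matrix they say that
$\sigma_{0j}=\sigma_{j,j+1}\sigma_{0,j+1}$ cyclically. As
$|\sigma_{j,j+1}|<1$, they imply $0\ind1$.

Consider a proper subset of at least two of these statements, indexed by
$U\subset[k]$. Then $J(U)$ contains $0$, the set $U$, and the cyclic successor
of every element of $U$. So $|J(U)|\geq|U|+2$. By Theorem \ref{thm:interp},
every proper subset of $\mathcal M_k$ is Gaussian. No proper face contains all
of $\mathcal M_k$, so $\mathcal M_k$ is an excluded minor. It therefore obeys
every valid rule on at most $k$ variables, under every conditioning set, but
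does not contain $0\ind1$.
\end{proof}

This proof gives the algorithm mentioned in the introduction. By
\eqref{eq:submod}, a subfamily to be merged can be found in polynomial time,
by minimizing the submodular function $|J(U)|-w(U)$ over the supersets of each
pair. There remain at most $k$ rules on at most $k+1$ variables, and these can
be decided by quantifier elimination over $\rr$.

\begin{proof}[Proof of Corollary \ref{cor:minors}]
If a set of $k$ statements is not Gaussian, then it implies the disjunction of
all other elementary statements. By Theorem \ref{thm:main}, it has a
non-Gaussian minor on at most $k+1$ variables. Together with
$\mathcal M_{n-1}$, this proves the first assertion.

Let $\mathcal G$ be the set of elementary statements of a Gaussian vector
$X_B$. Add variables $0,a,b$ and consider the faces
$$F_1=(\{0\}\cup B\mid a),\qquad F_2=(\{0,a\}\mid b),\qquad
F_3=(\{0,b\}\mid B).$$
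On $F_1$ place the statements of $(X_0,X_B)$, with $X_0$ independent of $X_B$.
On $F_2$ and $F_3$ place their single statements. Let $\mathcal M$ be the
union. Its minor on $(B|a)$ is $\mathcal G$.

Any two of the three faces form a strictly sparse family, so the statements on
any two of them form a Gaussian set. Each facet of the cube misses all
statements of at least one of the three faces. Hence all proper minors of
$\mathcal M$ are Gaussian.

A Gaussian vector satisfying $\mathcal M$ has
$$P_Be_0=P_BP_ae_0,\qquad P_ae_0=P_aP_be_0,\qquad P_be_0=P_bP_Be_0.$$
The three projections thus have equal length, and so coincide. They lie in
$\rr^{\{a\}}\cap\rr^{\{b\}}=0$. Hence $0\ind a$ holds. This statement is not
in $\mathcal M$, so $\mathcal M$ is an excluded minor.
\end{proof}

The last implication uses only the three premises $0\ind B\mid a$,
$0\ind a\mid b$ and $0\ind b\mid B$. So the total weight in Theorem
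\ref{thm:main} cannot be replaced by the number of premises.

\section{Discrete Random Variables}\label{sec:discrete}

For a single conclusion, a matching argument gives the same bound in the
discrete case. It is modeled on Tarsi's lemma, which says that a minimal
unsatisfiable formula has more clauses than variables \cite{AL}.

\begin{thm}
Consider random variables with finitely many values, or with at most $q$
values for a fixed $q\geq2$. Suppose that $k$ elementary statements imply an
elementary statement $t$, and that no proper subset of them does. Then all
these statements lie in a face of dimension at most $k+1$.
\end{thm}

\begin{proof}
Let $P$ be the set of premises, and let $t$ be $i\ind j\mid K_0$. Regard
elementary statements as faces of dimension two. For $s\in P$ put
$D_s=J(\{s,t\})\setminus\{i,j\}$, and let $D(U)=\bigcup_{s\in U}D_s$. Let
$U\subseteq P$ maximize $|U|-|D(U)|$. We show that $U$ implies $t$. Then $P$
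is the only maximizer, and comparison with $\emptyset$ gives
$|D(P)|\leq k-1$, as required.

Put $I=\{i,j\}\cup D(U)$. If $U$ does not imply $t$, condition a
counterexample on a suitable value of $X_{K_0\setminus I}$. This gives a
vector $X_I$ that satisfies $U$ and violates $t$, when conditioning sets are
restricted to $I$. We may assume that its entries take values in
$\mathbb Z/q$.

Call $a,b$ the \emph{ends} of $a\ind b\mid K$. Call another variable
$v\notin I$ \emph{switched} in this statement if it lies in exactly one of $K$
and $K_0$. By the choice of $U$ and Hall's theorem, there are distinct
representatives $v_s\in D_s\setminus I$ for $s\in P\setminus U$. Each $v_s$ is
an end of $s$ or is switched in $s$. Choose them so that as many as possible
are ends.

We extend $X_I$ as follows. While some $s\in P\setminus U$ has both ends
defined and $v_s$ undefined, choose an end $h$ of $s$ as the \emph{parent} of
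$v=v_s$. If $v\notin K_0$, put $X_v=X_h$. If $v\in K_0$, let $X_v$ be uniform
and independent of everything so far, and replace $X_h$ by $X_h+X_v$. When the
process stops, make the remaining variables constant.

Consider the effect of one step on a statement whose ends were already
defined, ignoring undefined variables. If $v$ is not switched in it, its truth
value does not change. If $v$ is switched and $h$ is an end, it becomes true.
In the remaining case, it is equivalent to the statement before the step with
$h$ inserted into or deleted from the conditioning set.

No variable is switched in $t$ or in a member of $U$. So $t$ still fails and
$U$ still holds. A premise with a constant end holds trivially. For any other
$s\in P\setminus U$, the variable $v_s$ is switched in $s$ and was defined
after both its ends.

No proper descendant of $v_s$ is switched in $s$. For suppose that
$v_s=u_0,u_1,\ldots,u_r$ is a chain of children with $r\geq1$, where
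$u_l=v_{s_l}$ and $u_r$ is switched in $s$. Assigning $u_r$ to $s$, and
$u_{l-1}$ to $s_l$ for $1\leq l\leq r$, would increase the number of
representatives that are ends.

Now undo the steps in reverse order, transforming $s$ as above. The status of
a variable changes only through a switched child. So unless $s$ has already
been seen to hold, $v_s$ is still switched when we reach its step. Its parent
is an end of $s$, so $s$ holds. We have constructed a vector that satisfies
$P$ and violates $t$, a contradiction.
\end{proof}

The bound is attained. The statements $0\ind j\mid\{1,\ldots,j-1\}$,
$j\in[k]$, imply $0\ind k$ by contraction. If the $j$th is omitted, a
counterexample is given by a fair bit $X_0=X_j=X_k$, with all other variables
constant.

\end{document}
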